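\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Size-Independent Efficiency Bounds for Contract Games in Regular Parallel Relay Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source sends traffic at a fixed rate over $n$ parallel relays with convex costs and independent private types, using the contract that minimizes its expected payment. For symmetric relays satisfying three conditions on the virtual cost, Xiao and Yeh bounded the price of anarchy by $n$ when marginal costs are concave, and by $k$ when they vary by at most a factor $k$. We strengthen both bounds. In the concave case, under the same conditions, the expected price of anarchy is at most $1+2\ln 2$ for every $n$, and the worst-case probability that the price of anarchy exceeds $t$ is $t^{-(1+o(1))t}$. In the second case we drop symmetry and assume only regularity, that is, monotonicity of marginal virtual costs in type and rate. We determine the exact worst case of the expected price of anarchy, which is asymptotic to $\sqrt{k/2}$. For regular networks with concave marginal costs, symmetric or not, we also prove a tail bound of the optimal order $1/t$.
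\end{abstract}

\section{Introduction}

A node that depends on others to forward its traffic must pay them, and the routing that is cheapest for the node may be expensive for the network. The price of anarchy \cite{KP} measures this loss as the ratio of the equilibrium cost to the optimal cost. A central question is whether the ratio stays bounded as the network grows.

The question was first studied under complete information. In \cite{RT}, Roughgarden and Tardos bound the loss from selfish routing with linear latencies by a constant. In \cite{XiYeh}, Xi and Yeh study pricing among relays, and show that the price of anarchy of an oligopoly is finite when marginal costs are concave.

When costs are private, a buyer with bargaining power allocates according to virtual costs. This principle is due to Myerson \cite{Myerson}, and was applied to multiple sourcing by Dasgupta and Spulber \cite{DS}. The resulting welfare loss has been studied for the sale of indivisible goods. In \cite{AGM}, the authors ask how many extra bidders make up for it. In \cite{AH}, the authors bound it for finite sets of values, and show that for binary values one buyer is the worst case. These welfare guarantees do not bound a ratio of costs. Recently, Palazzotto and Cristi \cite{PC} analyzed first-price procurement of one item with costs in $[1,k]$. They obtain the tight ratio $1+(k-1)/e^2$ when bids also lie in $[1,k]$, and $\sqrt{k}/e+O(1)$ with an outside option and a bid cap. Their cap is chosen to promote efficiency, whereas the buyer studied here minimizes its own payment.

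The closest work is that of Xiao and Yeh \cite{XY}, whose model we adopt. Their main result, \cite[Theorem~9]{XY}, concerns symmetric relays satisfying three conditions on the virtual cost. We call such networks \emph{standard}. The result bounds the price of anarchy $\rho$ at each type vector by the number of relays $n$ if marginal costs are concave, and by $k$ if marginal costs vary by at most a factor $k$. The first bound is also met by sending everything through the best relay, and the second by any allocation. The asymmetric case is left without a bound.

In this work, we show that the contract usually does far better. We begin with standard networks with concave marginal costs. We prove that $\rho$ can be large only if the quantiles of many relays are tightly clustered. This statement holds at every type vector and contains the bound $n$. Although $n$ can be approached at exceptional type vectors, the worst-case probability of $\rho>t$, over networks of all sizes, is $t^{-(1+o(1))t}$. We then show that $\E\rho\le 1+2\ln2<2.39$, and that the expected cost is at most three times the expected optimum. These results extend, with constants and exponents depending on the degree, to marginal costs of polynomial growth. If the cost function is fixed, the marginal cost is concave and unbounded, and the traffic is proportional to $n$, then $\limsup\rho\le\kappa\approx1.484$ almost surely. The constant $\kappa$ is exact for a somewhat wider class of symmetric networks.

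Next, we drop symmetry and keep only regularity, meaning that marginal virtual costs are monotone in type and rate. If marginal costs vary by at most a factor $k$, the exact worst case of $\E\rho$ is the root $K$ of $(1-1/K)e^{1/K}=1-1/k$. It is at most $\sqrt k$ and is asymptotic to $\sqrt{k/2}$. If marginal costs are concave, then $\Pr\{\rho>1+t\}\le 7/t$, and the order $1/t$ is optimal.

\section{Network Model}

\subsection{Traffic Allocation and Cost Functions}

An inelastic source sends traffic of rate $r_s>0$ to its destination through $n\ge2$ parallel relays. An allocation is a vector $\mathbf r\in\mathbb R_+^n$ with $\sum_i r_i=r_s$. Relay $i$ has a private type $\theta_i$, whose distribution $F_i$ has a continuous positive density $f_i$ on a compact interval. Types are independent.

The cost $C_i(\theta_i,r)$ of relay $i$ is twice continuously differentiable, with $C_i(\theta_i,0)=0$. The marginal cost $c_i=\partial C_i/\partial r$ is nonnegative, strictly increasing in $r$, and nonincreasing in $\theta_i$. These assumptions are slightly weaker than those on costs in \cite{XY}.

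As in \cite{BR}, we index types by their \emph{quantiles} $q_i=1-F_i(\theta_i)$, and write $C_i(q_i,r)$ from now on. The $q_i$ are independent and uniform on $[0,1]$, and $c_i$ is nondecreasing in $q_i$. We write $\mathbf q$ for the vector of quantiles, $\mathbf q_{-i}$ for this vector without $q_i$, and $q_{(1)}\le\dots\le q_{(n)}$ for the order statistics. In all constructions, $\theta_i=1-q_i$.

\subsection{Socially Optimal Allocation}

Let $S^*(\mathbf q)$ be the minimum of $\sum_iC_i(q_i,r_i)$ over all allocations. By strict convexity, the minimizer $\mathbf r^*$ is unique and continuous in $\mathbf q$. There is a $\lambda>0$ such that $c_i(q_i,r_i^*)\ge\lambda$ for all $i$, with equality if $r_i^*>0$. It follows that the share $y_i=r_i^*/r_s$ is nonincreasing in $q_i$. If all relays have the same cost function, then $q_i\le q_l$ implies $y_i\ge y_l$.

\subsection{Game Structure}

The source has full bargaining power. It commits to a contract, which maps the relays' reports to rates and payments, and it minimizes its expected payment subject to every type being willing to participate. Define the \emph{information rent} and the \emph{virtual cost} by
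\[
X_i=-\frac{1-F_i}{f_i}\frac{\partial C_i}{\partial\theta_i}=q_i\frac{\partial C_i}{\partial q_i},\qquad J_i=C_i+X_i .
\]
Their derivatives in $r$ are $x_i=q_i\,\partial c_i/\partial q_i\ge0$ and $j_i=c_i+x_i$. The product rule and the envelope theorem give
\begin{align}
\int_0^q j_i(u,r)\,du&=q\,c_i(q,r),\label{eq:avg}\\
q_i\,\partial S^*/\partial q_i&=X_i(q_i,r_i^*).\label{eq:env}
\end{align}

\begin{definition}
A network is \emph{regular} if every $j_i(q,r)$ is nondecreasing in $q$ and in $r$. It is \emph{symmetric} if $C_i$ and $F_i$ do not depend on $i$. It is \emph{standard} if it is symmetric and regular, and $x(q,r)$ is nonincreasing in $r$ and nondecreasing in $q$.
\end{definition}

The conditions of \cite[Theorem~9]{XY} are symmetry and the following: (i) $J$ is convex in $r$ and decreasing in $\theta$; (ii) $X$ is concave in $r$; (iii) $\partial^2X/\partial\theta\,\partial r\le0$. Every network satisfying them is standard.

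We use the usual description of the optimal contract \cite{Myerson,DS}, \cite[Theorems~7 and~8]{XY}. One may restrict attention to truthful contracts. Their expected payment is at least $\E\sum_iJ_i(q_i,r_i)$, and equality is attainable whenever each $r_i$ is nonincreasing in $q_i$. In a regular network, the least-norm minimizer of $\sum_iJ_i(q_i,r_i)$ has this property. Hence equilibrium allocations minimize the total virtual cost for almost every $\mathbf q$.

Let $\mathbf r'(\mathbf q)$ be a minimizer of the total virtual cost that has the largest true cost, selected measurably. There is a $\mu>0$ such that
\begin{equation}
j_i(q_i,r_i')\ge\mu\quad\text{for all $i$, with equality if }r_i'>0.\label{eq:kkt}
\end{equation}

\begin{definition}
Let $S(\mathbf q)=\sum_iC_i(q_i,r_i')$. The \emph{price of anarchy} at $\mathbf q$ is $\rho=S/S^*$. The \emph{Bayesian price of anarchy} is $\bar\rho=\E S/\E S^*$.
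\end{definition}

Our upper bounds therefore cover every equilibrium. In our lower bounds the virtual costs are strictly convex, so ties play no role.

\begin{definition}
A network has \emph{degree} $d\ge1$ if every $c_i(q,r)/r^d$ is nonincreasing in $r>0$. It has \emph{spread} $k$ if all marginal costs $c_i(q,r)$, $0\le r\le r_s$, lie in one interval $[a,ka]$ with $a>0$.
\end{definition}

Concave marginal costs have degree $1$. Polynomials in $r$ of degree at most $d$ with nonnegative coefficients have degree $d$. In a network of degree $d$, for $\alpha\ge1$ and rates in $[0,r_s]$,
\begin{equation}
c_i(q,\alpha r)\le\alpha^dc_i(q,r),\qquad C_i(q,r)\ge\frac{r\,c_i(q,r)}{d+1},\qquad S^*\ge\frac{\lambda r_s}{d+1}.\label{eq:deg}
\end{equation}
Scaling of this kind, with $d=1$, also underlies the bound $n$ in \cite{XY}.

\section{Games with Symmetric Relays}

\subsection{Efficiency for a Given Type Vector}

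We first show that a large price of anarchy forces a cluster of quantiles. The condition obtained does not depend on the particular cost function or type distribution.

\begin{theorem}\label{thm:point}
Consider a standard network of degree $d$. Let $\tau\ge2$ and $t=\tau^d$. If $\rho(\mathbf q)>t$, then for some $m\in\{1,\dots,n-1\}$,
\begin{equation}
\#\{i:\ q_i<e^{2/t}q_{(m+1)}\}>\tau(m+1)/2.\label{eq:cluster}
\end{equation}
In particular, taking $\tau=n$ gives $\rho\le n^d$.
\end{theorem}

\begin{proof}
Label the relays so that $q_1\le\dots\le q_n$, with ties listed in order of decreasing $r_i'$. We claim that $r_1'\ge\dots\ge r_n'$. Suppose that $q_a<q_b$ and $r_a'<r_b'$. For $r\in[r_a',r_b']$, regularity and \eqref{eq:kkt} give $\mu\le j(q_a,r)\le j(q_b,r)\le\mu$. Both $c$ and $x$ are nondecreasing in $q$, so $c(\cdot,r)$ is constant on $[q_a,q_b]$. Hence $x(q_b,r)=0$ and $c(q_b,r)=\mu$ on an interval of rates. This is impossible, since $c$ is strictly increasing in $r$.

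It follows that $\xi_i=x(q_i,r_i')$ is nondecreasing in $i$. Put $\nu=c(q_1,r_1')=\mu-\xi_1>0$. By \eqref{eq:kkt},
\[
c(q_i,r_i')\ge\nu-(\xi_i-\xi_1),\quad\text{with equality if }r_i'>0 .
\]
Thus no traffic is carried at a marginal cost above $\nu$. Let $m$ be the last index with $\xi_m-\xi_1\le\nu/2$, so that $c(q_i,r_i')\ge\nu/2$ for $i\le m$. Set $p=\nu/t$ and
\[
W_i=\int_0^{r_i'}(\nu-c(q_i,r))\,dr\ge0,\qquad \pi_i=\int_0^{r_s}(p-c(q_i,r))^+dr .
\]
Then $S=\nu r_s-\sum_iW_i$ and $S^*\ge pr_s-\sum_i\pi_i$. So $\rho>t$ implies
\begin{equation}
t\sum_i\pi_i>\sum_iW_i.\label{eq:dual}
\end{equation}

Suppose that $1\le\alpha\le\tau$ and $c(q_i,r_i')\ge\alpha^dp$. By \eqref{eq:deg}, every $r>0$ with $c(q_i,r)<p$ satisfies $\alpha r<r_i'$ and $c(q_i,\alpha r)\le t\,c(q_i,r)$. Therefore
\[
W_i\ge\alpha\int_{\{r:\,c(q_i,r)<p\}}(\nu-c(q_i,\alpha r))\,dr\ge\alpha t\pi_i .
\]
We apply this with $\alpha=\tau$ for $i=1$, and with $\alpha=\tau/2$ for $2\le i\le m$. Let $\bar\pi$ be the average of $\pi_1,\dots,\pi_m$, and let $N=\#\{i:\pi_i>0\}$. Since $\pi_i$ is nonincreasing in $i$,
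\[
\sum_iW_i\ge\frac{t\tau}{2}(m+1)\bar\pi,\qquad \sum_i\pi_i\le\max\{N,m\}\,\bar\pi .
\]
As $\tau(m+1)/2>m$, inequality \eqref{eq:dual} forces $N>\tau(m+1)/2$. In particular $m<n$.

Finally, $x(u,0)\ge\xi_{m+1}>\nu/2$ for all $u\ge q_{m+1}$. Since $x(0,0)=0$, we have $q_{m+1}>0$. If $q_i\ge e^{2/t}q_{m+1}$, then
\[
c(q_i,0)\ge\int_{q_{m+1}}^{q_i}x(u,0)\,\frac{du}{u}\ge\frac{\nu}{t}=p,
\]
so $\pi_i=0$. Hence $N$ is at most the left side of \eqref{eq:cluster}.
\end{proof}

Such clusters are rare, whatever the number of relays.

\begin{theorem}\label{thm:tail}
In every standard network of degree $d$, for $t\ge\max\{4,2^d\}$,
\[
\Pr\{\rho>t\}\le 8\,(4/t)^{\,t^{1/d}-2}.
\]
For fixed $d$ and $t\to\infty$, the supremum of $\Pr\{\rho>t\}$ over these networks is $t^{-(1+o(1))t^{1/d}}$. For $d=1$ this remains true among networks with affine marginal costs.
\end{theorem}

\begin{proof}
Let $\tau=t^{1/d}$ and $z=(4/t)^{\tau/2-1}$. Fix $m$ and put $l=\lfloor\tau(m+1)/2\rfloor+1$. Event \eqref{eq:cluster} requires $l\le n$ and $q_{(m+1)}>e^{-2/t}q_{(l)}$. Given $q_{(l)}$, the $l-1$ smaller quantiles are distributed as independent uniform points of $[0,q_{(l)}]$. At least $l-1-m$ of them must exceed $e^{-2/t}q_{(l)}$, and each does so with probability at most $2/t$. Since $l-1-m>(m+1)(\tau/2-1)$, the event has probability at most
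\[
\binom{l-1}{m}(2/t)^{l-1-m}\le2^m(4/t)^{l-1-m}\le2^mz^{m+1}.
\]
If $z\le3/8$, the sum over $m\ge1$ is at most $2z^2/(1-2z)\le8z^2$. Otherwise $8z^2>1$. This proves the upper bound.

For the lower bound, take $r_s=1$, $0<\epsilon<1/4$, $B=\lceil4/\epsilon\rceil$, and
\[
c(q,r)=r^d+\epsilon(1+r+q+q^B),\qquad x(q,r)=\epsilon(q+Bq^B).
\]
This network is standard and has degree $d$. Consider the event that $q_1\le1/2$ and $q_i\ge1-1/(2B)$ for all $i\ge2$. Its probability is at least $(\epsilon/10)^n$. On this event, $j(q_1,1)\le1+4\epsilon<2\le j(q_i,0)$ for $i\ge2$, so relay $1$ carries all the traffic. Comparison with the equal split gives
\begin{equation}
\rho\ge\frac{1}{n^{-d}+4(d+1)\epsilon}.\label{eq:expost}
\end{equation}
For large $t$, choose $\eta=1/\ln t$, $n=\lceil((1+\eta)t)^{1/d}\rceil$, and $4(d+1)\epsilon=\eta/(3t)$. Then $\rho>t$ on the event, and $(\epsilon/10)^n=t^{-(1+o(1))t^{1/d}}$.
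\end{proof}

Letting $\epsilon\to0$ in \eqref{eq:expost} shows that $n^d$ is the best bound, in terms of $n$ and $d$ alone, that holds at every type vector.

\subsection{Expected Efficiency}

Theorem~\ref{thm:tail} already bounds every moment of $\rho$ independently of $n$. A direct argument gives a better bound on the mean. It uses the familiar link between a relay's expected rent and its marginal contribution to the optimum, which underlies Vickrey--Clarke--Groves payments. The next two lemmas need neither symmetry nor regularity.

\begin{lemma}\label{lem:remove}
In a network of degree $d$, suppose that a set of relays has total share $y<1$ in $\mathbf r^*$. Then the optimal cost without these relays is at most $(1-y)^{-d}S^*$.
\end{lemma}

\begin{proof}
Multiply the rates of the remaining relays by $\alpha=1/(1-y)$. By \eqref{eq:deg}, the cost of a remaining relay $l$ rises by at most $\lambda r_l^*(\alpha^{d+1}-1)/(d+1)$. The removed relays save at least $\lambda yr_s/(d+1)$. The net increase is at most
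\[
\frac{\lambda r_s}{d+1}\big((1-y)(\alpha^{d+1}-1)-y\big)=\frac{\lambda r_s}{d+1}(\alpha^d-1)\le(\alpha^d-1)S^*.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rent}
In a network of degree $d$, let $Z=\sum_{i:\,y_i\le1/2}X_i(q_i,r_i^*)/S^*$. Then $\E Z\le2d\ln2$.
\end{lemma}

\begin{proof}
Fix $i$ and $\mathbf q_{-i}$, and regard $y_i$ and $h=\ln S^*$ as functions of $z=q_i$. If $y_i>1/2$ for all $z$, relay $i$ contributes nothing. Otherwise $\{z:y_i(z)\le1/2\}$ is an interval $[u,1]$. By \eqref{eq:env}, the conditional mean of the $i$th term is then
\[
\int_u^1zh'(z)\,dz=\int_0^1\big(h(1)-h(\max\{z,u\})\big)\,dz .
\]
The optimal cost at $z=1$ is at most the optimal cost without relay $i$. So Lemma~\ref{lem:remove} bounds the last integrand by $-d\ln(1-y_i(\max\{z,u\}))$. This is at most $(2d\ln2)\,y_i(z)$, because $-\ln(1-y)\le2y\ln2$ on $[0,1/2]$ and $y_i$ is nonincreasing. Now average over $\mathbf q_{-i}$, sum over $i$, and use $\sum_iy_i=1$.
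\end{proof}

\begin{theorem}\label{thm:mean}
In every standard network of degree $d$,
\[
\E\rho\le1+2d\ln2,\qquad\bar\rho\le2^{d+1}-1 .
\]
In particular, with concave marginal costs, $\E\rho<2.39$ and $\bar\rho\le3$ for every $n$.
\end{theorem}

\begin{proof}
The rent $X$ is nondecreasing in $q$, and it is concave in $r$ with $X(q,0)=0$. Hence $\sum_iX(q_i,r_i')\ge\sum_iX(q_{(1)},r_i')\ge X(q_{(1)},r_s)$. Since $\mathbf r'$ minimizes the total virtual cost,
\begin{equation}
S\le S^*+\sum_iX(q_i,r_i^*)-X(q_{(1)},r_s).\label{eq:rents}
\end{equation}
Only the relay with the smallest quantile can have a share above $1/2$, and its term in the sum is at most $X(q_{(1)},r_s)$. Thus $\rho\le1+Z$, and Lemma~\ref{lem:rent} gives the first bound.

For the second, put
\[
\Delta_i=S^*(1,\mathbf q_{-i})-S^*(\mathbf q),\qquad\Delta=C(q_{(2)},r_s)-C(q_{(1)},r_s)\ge0 .
\]
Integrating \eqref{eq:env} by parts gives $\E X(q_i,r_i^*)=\E\Delta_i$. Given $q_{(2)}$, the quantile $q_{(1)}$ is uniform on $[0,q_{(2)}]$, so \eqref{eq:avg} gives $\E X(q_{(1)},r_s)=\E\Delta$. By \eqref{eq:rents}, it suffices to show that $\sum_i\Delta_i-\Delta\le AS^*$, where $A=2(2^d-1)$.

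By convexity, $(1-y)^{-d}-1\le Ay$ on $[0,1/2]$. So Lemma~\ref{lem:remove} gives $\Delta_i\le Ay_iS^*$ whenever $y_i\le1/2$. If some relay has $y_i>1/2$, then $q_i=q_{(1)}$ and $S^*(1,\mathbf q_{-i})\le C(q_{(2)},r_s)$. Applying Lemma~\ref{lem:remove} to the set of all other relays, we get
\[
\Delta_i-\Delta\le C(q_{(1)},r_s)-S^*\le A(1-y_i)S^*\le Ay_iS^* .
\]
In either case, summing over the relays proves the claim.
\end{proof}

We do not claim that these constants are optimal. The Appendix gives standard networks with concave marginal costs in which $\E\rho$ and $\bar\rho$ exceed $1.29$.

\subsection{Efficiency in Large Networks}

Let $\ell$ be the root in $(0,1)$ of
\begin{equation}
-\ln(1-\ell)=2\ell-\ell^2/2,\label{eq:ell}
\end{equation}
and let $\kappa=1/\ell\approx1.484$. The left side minus the right side is strictly convex, zero at $0$, negative at $2/3$ and positive at $3/4$. So the root is unique, and $2/3<\ell<3/4$.

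\begin{theorem}\label{thm:large}
Fix $\bar r>0$ and a regular cost function $C$ on $[0,1]\times[0,\infty)$. Assume that $c(q,r)/r$ and $x(q,r)/r$ are nonincreasing in $r$, and that $c(0,r)\to\infty$ as $r\to\infty$. Then the symmetric networks with $n$ relays and $r_s=n\bar r$ satisfy
\[
\limsup_{n\to\infty}\rho\le\kappa\quad\text{almost surely.}
\]
No smaller constant is valid for this class, even if $c$ and $X$ are concave in $r$.
\end{theorem}

\begin{proof}
Both parts are proved in the Appendix.
\end{proof}

The class contains every standard cost function whose marginal cost is concave and unbounded. The examples approaching $\kappa$ satisfy conditions (i) and (ii), but not (iii).

\section{Games with Asymmetric Relays}

We now allow each relay its own cost function and type distribution, and assume only regularity. This matters even for symmetric relays. For the power cost $(e^r-1)/\theta$ with $\theta$ uniform on $[\underline\theta,1]$, $\underline\theta>0$, the rent is $(1-\theta)(e^r-1)/\theta^2$, so condition (ii) fails. The network is nevertheless regular, of degree $\max\{1,r_s\}$ and of finite spread.

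Let $V_i(r)$ be the least virtual cost of sending rate $r_s-r$ through the relays other than $i$. This function is convex, nonincreasing and Lipschitz, and depends only on $\mathbf q_{-i}$. Let $\mu_i(r)\ge0$ be the negative of its right derivative. Since $r_i'$ minimizes the convex function $J_i(q_i,\cdot)+V_i$,
\begin{equation}
j_i(q_i,r)\ge\mu_i(r)\quad\text{for }r_i'\le r<r_s.\label{eq:thr}
\end{equation}

\subsection{Efficiency with Bounded Spread}

Call a pair $(i,r)$ with $0<r<r_s$ a \emph{unit}, and call $c_i(q_i,r)$ its cost. The unit is \emph{common} if $r\le\min\{r_i',r_i^*\}$, \emph{missed} if $r_i'<r\le r_i^*$, and \emph{excess} if $r_i^*<r\le r_i'$. We measure sets of units by their total length. The missed units and the excess units have the same measure. The next lemma lets us charge the cost of the excess units to the missed ones.

\begin{lemma}\label{lem:exchange}
In a regular network, for every $v>0$, the measure of the excess units of cost at least $v$ is at most the measure of the missed units with $\mu_i(r)\ge v$.
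\end{lemma}

\begin{proof}
Let the first measure be $b$, and assume $b>0$. Every excess unit has cost at most $\mu$, so $v\le\mu$. Take a missed unit $(i,r)$ with $\mu_i(r)<v$, and let $(\tilde r_l)_{l\ne i}$ attain $V_i(r)$. If $\tilde r_l>0$, lowering $\tilde r_l$ slightly shows that $j_l(q_l,\tilde r_l)\le\mu_i(r)<v$.

By \eqref{eq:kkt} and regularity, it follows that $\tilde r_l\le r_l'$ for all $l\ne i$. Since $j_l\ge c_l$, every excess unit $(l,z)$ of cost at least $v$ has $z\in(\tilde r_l,r_l']$. Relay $i$ has no excess units, so
\[
b\le\sum_{l\ne i}(r_l'-\tilde r_l)=r-r_i' .
\]
Thus every missed unit with $r-r_i'<b$ has $\mu_i(r)\ge v$. These units have measure $\sum_i\min\{b,(r_i^*-r_i')^+\}$. This is at least $b$, because $\sum_i(r_i^*-r_i')^+\ge b$.
\end{proof}

For $k>1$, let $K=K(k)>1$ be the unique solution of
\begin{equation}
(1-1/K)\,e^{1/K}=1-1/k.\label{eq:K}
\end{equation}
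Equivalently, $K^2/k=\int_0^1ue^{u/K}du$. Hence $\sqrt{k/2}\le K\le\sqrt k$, and $K\sim\sqrt{k/2}$ as $k\to\infty$.

\begin{theorem}\label{thm:spread}
In every regular network of spread $k>1$,
\[
\E\rho\le K(k),\qquad\bar\rho\le K(k).
\]
For every $k$, both bounds are best possible, even among symmetric regular networks. Among standard networks of spread $k$, both suprema are $(1+o(1))\sqrt{k/2}$ as $k\to\infty$.
\end{theorem}

\begin{proof}
Scale the marginal costs to lie in $[1,k]$, and put $m_i(r)=\min\{\mu_i(r),k\}$. Integrating Lemma~\ref{lem:exchange} over $v\in(0,k]$ bounds the total cost of the excess units by the integral of $m_i(r)$ over the missed units. Common units cost at least $1$. Therefore
\begin{equation}
S-KS^*\le\sum_i\int_0^{r_s}G_{i,r}(\mathbf q)\,dr,\label{eq:units}
\end{equation}
where $G_{i,r}$ equals $(m_i(r)-Kc_i(q_i,r))^+$ if $(i,r)$ is missed, $-(K-1)$ if it is common, and $0$ otherwise.

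Let $\omega(\mathbf q)\ge0$ be bounded and nonincreasing in each coordinate. Fix $i$, $r$ and $\mathbf q_{-i}$, which fixes $m=m_i(r)$. We show that
\begin{equation}
\int_0^1\omega\,G_{i,r}\,dq_i\le0.\label{eq:oneunit}
\end{equation}
This is clear if the unit is never missed. Otherwise, let $Q$ be the infimum of the values of $q_i$ at which it is missed. For $q_i<Q$ the unit is common, because $r_i^*$ is nonincreasing in $q_i$. For $q>Q$, regularity and \eqref{eq:thr} give $j_i(q,r)\ge m$. Then \eqref{eq:avg} gives
\[
c_i(q,r)\ge m-(m-1)Q/q\qquad(q>Q).
\]
We claim that
\begin{equation}
\int_Q^1(m-Kc_i(q,r))^+dq\le(K-1)Q.\label{eq:loss}
\end{equation}
The integrand vanishes if $m\le K$ or $Q=0$. Otherwise put $\alpha=(1-1/m)/(1-1/K)>1$. Since $m\le k$, equation \eqref{eq:K} gives $K\ln\alpha\le1$. The integral is at most
\[
\int_Q^{\alpha Q}\Big(\frac{K(m-1)Q}{q}-(K-1)m\Big)dq=Q\big(K(m-1)\ln\alpha-(m-K)\big)\le(K-1)Q .
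\]
This proves \eqref{eq:loss}. Now $G_{i,r}=-(K-1)$ below $Q$ and $G_{i,r}\ge0$ above $Q$. Replacing $\omega$ by its value at $q_i=Q$ can therefore only increase the left side of \eqref{eq:oneunit}, and \eqref{eq:loss} then proves \eqref{eq:oneunit}.

Together with \eqref{eq:units}, this gives $\E[\omega S]\le K\,\E[\omega S^*]$. The choices $\omega=1/S^*$ and $\omega=1$ give the two upper bounds. The lower bounds are proved in the Appendix.
\end{proof}

\subsection{Efficiency with Bounded Degree}

If only the degree is bounded, the mean of $\rho$ can be large. Its distribution still obeys a bound that does not depend on $n$.

\begin{theorem}\label{thm:weak}
In every regular network of degree $d$, for all $t>0$,
\[
\Pr\{\rho>1+t\}\le7d/t .
\]
Conversely, for every $T\ge1$ there is a symmetric regular network with two relays and linear marginal costs in which $\Pr\{\rho>t\}\ge1/(1600\,t)$ for all $t\in[1,T]$. In particular, $\E\rho$ is unbounded on this class.
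\end{theorem}

\begin{proof}
Call relay $i$ \emph{dominant} if $y_i>1/2$. There is at most one such relay. Optimality of $\mathbf r'$ gives
\[
S\le S^*+\sum_l\big(X_l(q_l,r_l^*)-X_l(q_l,r_l')\big).
\]
So $\rho\le1+Z$, with $Z$ as in Lemma~\ref{lem:rent}, unless a dominant relay $i$ has $r_i'<r_i^*$. In that case, put $L=V_i(r_i')-V_i(r_i^*)=\int_{r_i'}^{r_i^*}\mu_i(r)\,dr$. Then
\[
S\le C_i(q_i,r_i')+V_i(r_i')\le C_i(q_i,r_i^*)+V_i(r_i^*)+L\le(1+Z)S^*+L .
\]
Setting $L=0$ in all other cases, we always have $\rho\le1+Z+L/S^*$.

To bound $L$, fix $i$ and $\mathbf q_{-i}$. Let $R(0)=r_s$. For $z>0$, let $R(z)=\inf\{r\in[0,r_s):j_i(z,r)\ge\mu_i(r)\}$, with $\inf\emptyset=r_s$. The function $R$ is nonincreasing, and $R(q_i)\le r_i'$ for $q_i>0$ by \eqref{eq:thr}. Define
\[
M(q)=\sup_{0\le z<q}\frac{R(z)-R(q)}{q-z}.
\]
We use the one-sided maximal inequality of Riesz \cite{Riesz}:
\begin{equation}
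|\{q\in(0,1]:M(q)>a\}|\le r_s/a\qquad(a>0).\label{eq:riesz}
\end{equation}
Since $R$ may jump, we recall the proof. Put $\Phi(q)=r_s-R(q)-aq$ and $H(q)=\inf_{z\le q}\Phi(z)$. As $\Phi(q)+aq$ is nondecreasing, $H$ is $a$-Lipschitz, with $H(0)=0$. Where $M(q)>a$ we have $\Phi(q)>H(q)$, so the right derivative of $H$ vanishes there. Hence $-a(1-|\{M>a\}|)\le H(1)\le r_s-a$, which is \eqref{eq:riesz}.

Now fix $q=q_i>0$ at which $i$ is dominant and $r_i'<r_i^*$, and hold $r_i^*$ at this value. For $v>0$, let $\sigma(v)$ be the largest $z\in[0,q]$ with $j_i(z,r_i^*)\le v$, or $0$ if there is none. Suppose that $r\in(r_i',r_i^*)$ and $\mu_i(r)>v$. Then $r\le R(\sigma(v))$. This is trivial if $\sigma(v)=0$. Otherwise it holds because $j_i(\sigma(v),r)\le v<\mu_i(r)$ and $j_i-\mu_i$ is nondecreasing in the rate. So these rates $r$ have measure at most $R(\sigma(v))-R(q)\le M(q)(q-\sigma(v))$. Integrating over $v$, and using \eqref{eq:avg} and \eqref{eq:deg},
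\[
L\le M(q)\int_0^qj_i(z,r_i^*)\,dz=M(q)\,q\lambda\le(d+1)\,qM(q)\,S^*/r_s .
\]

Let $P_i$ be the probability, given $\mathbf q_{-i}$, that $i$ is dominant. Since $y_i$ is nonincreasing, dominance implies $q_i\le P_i$. By \eqref{eq:riesz}, the conditional probability that $i$ is dominant and $L/S^*>t/2$ is at most $2(d+1)P_i/t$. We have $\sum_i\E P_i\le1$. With Markov's inequality for $Z$, this gives
\[
\Pr\{\rho>1+t\}\le\frac{4d\ln2+2(d+1)}{t}\le\frac{7d}{t}.
\]

For the converse, take $n=2$, $r_s=1$, an integer $B\ge400T$, and
\[
c(q,r)=a(q)\,r,\qquad a(q)=\frac{1+q+\ln(1+(2q)^B)}{B}.
\]
Then $j=\phi(q)r$, where $\phi(q)=a(q)+q/B+(2q)^B/(1+(2q)^B)$ is increasing. For $q\ge1/2$ we have $\ln(2q)\le a(q)\le\ln(2q)+3/B$ and $1/2\le\phi(q)\le2$. If both quantiles are at least $1/2$, then $r_2'=\phi(q_1)/(\phi(q_1)+\phi(q_2))\ge1/5$. As $S^*\le a(q_1)/2$, we get $\rho\ge a(q_2)/(25a(q_1))$.

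For $t\in[1,T]$, put $z=1/(400t)\ge1/B$. With probability $z/4$, we have $q_1\in[1/2,1/2+z]$ and $q_2\ge3/4$. Then $a(q_1)\le5z$ and $a(q_2)>0.4$, so $\rho>t$. Integrating the tail gives $\E\rho\ge(\ln T)/1600$.
\end{proof}

This example satisfies conditions (i) and (iii). Hence condition (ii) cannot be omitted from Theorem~\ref{thm:tail} or from the bound on $\E\rho$ in Theorem~\ref{thm:mean}.

\section{Conclusion}

We have studied the social cost of the payment-minimizing contract for an inelastic source. In standard networks with concave marginal costs, the expected price of anarchy is at most $1+2\ln2$, and the worst-case tail is $t^{-(1+o(1))t}$. In regular networks of spread $k$, the worst-case expected price of anarchy is exactly $K(k)\sim\sqrt{k/2}$. In regular networks with concave marginal costs, the worst-case tail has order $1/t$. The exact supremum of $\E\rho$ over standard networks with concave marginal costs remains open. It lies between $1.29$ and $2.39$.

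\section{Appendix}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:large}}

From \eqref{eq:ell} we obtain
\begin{equation}
\kappa\int_0^\ell\frac{dp}{1-p}=2-\frac\ell2,\qquad
\kappa\int_0^\ell\frac{p\,dp}{1-p}=1-\frac\ell2,\qquad
\kappa\int_0^\ell\frac{p^2\,dp}{1-p}=1-\ell.\label{eq:ints}
\end{equation}
We first prove an inequality for a single type.

\begin{lemma}\label{lem:type}
Let $c,x:[0,1]\to[0,\infty)$ be continuous, with $c$ strictly increasing and with $c(u)/u$ and $x(u)/u$ nonincreasing. Suppose that $j=c+x$ satisfies $j(1)=1$. Put $h(p)=|\{u:c(u)<p\}|$ and $T(p)=\int_0^{h(p)}(1-j(u))\,du$. Then
\[
\kappa\int_0^\ell\frac{T(p)}{1-p}\,dp\le\int_0^1(1-c(u))\,du .
\]
\end{lemma}

\begin{proof}
The right side equals $\int_0^1h(p)\,dp$. So we must show that
\[
D=\int_0^\ell\Big(\frac{\kappa T(p)}{1-p}-h(p)\Big)dp-\int_\ell^1h(p)\,dp\le0 .
\]
Let $\gamma=c(1)$. Note that $j(u)\ge u$ and $x(u)\ge(1-\gamma)u$.

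Suppose first that $\gamma<\ell$, so that $h=1$ on $[\ell,1]$. We have $T\le h-h^2/2$. Maximizing over $h$ bounds the first integrand by $\kappa/(2(1-p))-1+\ell(1-p)/2$. By \eqref{eq:ints},
\[
D\le(1-\ell/4)-\ell+\ell/4-(1-\ell)=0 .
\]

Suppose next that $\gamma\ge\ell$. We may assume $h(\ell)>0$, since otherwise $T=0$ on $[0,\ell]$. Put $\beta=\ell/h(\ell)$. Monotonicity of $c(u)/u$ gives $\beta\ge\gamma$. It also gives $h(p)\le p/\beta$ for $p\le\ell$, and $h(p)\ge\min\{1,p/\beta\}$ for $p\ge\ell$. For $p\le\ell$ we have $\int_0^{h(p)}c\ge ph(p)/2$, and hence
\begin{equation}
T(p)\le h(p)(1-p/2)-(1-\beta)^+h(p)^2/2.\label{eq:T}
\end{equation}
Substitute \eqref{eq:T} into $D$. Because $1/\beta-1\le\kappa-1<1/2$, the resulting first integrand has derivative at least $\kappa-1>0$ with respect to $h\in[0,p/\beta]$. We may therefore replace $h(p)$ by $\min\{1,p/\beta\}$ throughout. If $\beta\ge1$, then \eqref{eq:ints} gives
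\[
D\le\frac1\beta\Big(1-\frac\ell2-\frac{1-\ell}{2}-\frac12\Big)=0 .
\]
If $\beta<1$, it gives
\[
D\le\frac{1-\ell/2}{\beta}-\frac{1-\ell}{2\beta^2}-1+\frac\beta2=-\frac{(1-\beta)(\beta^2-\beta+1-\ell)}{2\beta^2}\le0,
\]
since $1-\ell>1/4$.
\end{proof}

For the cost function in Theorem~\ref{thm:large}, define
\[
W(q,v)=\int_{\{r:\,j(q,r)<v\}}(v-c(q,r))\,dr,\qquad\pi(q,p)=\int_0^\infty(p-c(q,r))^+dr .
\]
Both are finite and nonincreasing in $q$. We claim that for every $v>0$,
\begin{equation}
\kappa\int_0^1\pi(q,\ell v)\,dq\le\int_0^1W(q,v)\,dq.\label{eq:fluid}
\end{equation}
By scaling the costs we may take $v=1$. For fixed $r$ and $p<1$, the set $\{q:c(q,r)<p\}$ is an initial interval, say of length $Q$. By \eqref{eq:avg}, $(1-p)Q\le\int_0^Q(1-j(q,r))\,dq$. Integrating over $r$ gives
\[
|\{(q,r):c(q,r)<p\}|\le\int_0^1\frac{T_q(p)}{1-p}\,dq,\qquad T_q(p)=\int_{\{r:\,c(q,r)<p\}}(1-j(q,r))^+dr .
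\]
The integral of the left side over $p\in[0,\ell]$ is $\int_0^1\pi(q,\ell)\,dq$. For each $q$, the interval $\{r:j(q,r)<1\}$ is either empty or can be rescaled to $[0,1)$. In the first case $T_q=0$, and in the second Lemma~\ref{lem:type} applies. Thus $\kappa\int_0^\ell T_q(p)(1-p)^{-1}dp\le W(q,1)$, which proves \eqref{eq:fluid}.

Now consider $n$ relays. Some relay carries at most $\bar r$, so $\mu\le\bar\mu=j(1,\bar r)$. By \eqref{eq:kkt}, $S\le\mu r_s-\sum_iW(q_i,\mu)$. Also, $S^*\ge\ell\mu r_s-\sum_i\pi(q_i,\ell\mu)$. Hence
\[
S-\kappa S^*\le\sum_i\big(\kappa\pi(q_i,\ell\mu)-W(q_i,\mu)\big).
\]
Let $D_n$ be the Kolmogorov distance between the empirical distribution of the quantiles and the uniform distribution. For every nonincreasing function with values in $[0,A]$, the sample mean and the integral differ by at most $AD_n$. We apply this to $\pi(\cdot,\ell\mu)$ and $W(\cdot,\mu)$ with $A=\pi(0,\bar\mu)$. Convexity gives $S^*\ge nC(0,\bar r)$, so \eqref{eq:fluid} yields
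\[
\rho\le\kappa+\frac{(\kappa+1)\,\pi(0,\bar\mu)}{C(0,\bar r)}\,D_n .
\]
By the Glivenko--Cantelli theorem, $D_n\to0$ almost surely. \qed

\subsection{Proof of the Remaining Lower Bounds}

Fix $q_0\in(0,1)$. Let $g_0(r)$ be either $\min\{r,1\}$, or a step function equal to a constant in $(0,1)$ on $[0,1]$ and to $1$ afterwards. Put $\Gamma=\int_0^1(1-g_0)$. We approximate the marginal costs
\[
c^A(q,r)=1-\min\{1,q_0/q\}(1-g_0(r)),\qquad c^B(q,r)=g_0(r)+(\ln(q/q_0))^+
\]
by admissible ones. The first is a procurement form of the equal-revenue distribution of auction theory.

\begin{lemma}\label{lem:construct}
Let $c^0$ be $c^A$ or $c^B$, and let $h:[0,1]\to[0,1]$ be continuous with $\bar r=\int_0^1h>q_0\Gamma$. Put
\[
\rho_0=\frac{\bar r-q_0\Gamma}{\int_0^1\int_0^{h(q)}c^0(q,r)\,dr\,dq}.
\]
For every $\eta>0$ there is a regular cost function, with $X$ concave and $J$ strictly convex in $r$, having the following properties.
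\begin{enumerate}
\item In the symmetric networks with $r_s=n\bar r$, the lower limits of $\E\rho$, of $\bar\rho$, and almost surely of $\rho$, are at least $\rho_0-\eta$.
\item If $c^0=c^B$, these networks are standard.
\item If $g_0=\min\{r,1\}$, the marginal cost is concave and unbounded. If $g_0$ is a step function, the networks have spread $\sup c^0/\inf c^0+\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $0<\delta<q_0^2/4$. Let $g(r)$ be the average of $g_0(r+u)$ under a smooth probability density supported in $(0,\delta)$. Then $g$ is smooth, positive and nondecreasing, with $g_0\le g\le1$, and it is concave if $g_0$ is. Let $v$ be smooth and nonincreasing, equal to $1$ on $[0,q_0-\delta]$ and to $0$ on $[q_0,1]$. Put
\[
w(q)=\frac1q\int_0^qv(u)\,du,\qquad a(q)=\int_0^q\frac{1-v(u)}{u}\,du .
\]
Take $b(r)=r$ in the concave case and $b(r)=r/(1+r)$ in the step case. For $c^A$ and $c^B$ respectively, define $c$ as follows, which gives the stated $x$:
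\begin{align*}
c&=1-w(1-g)+\delta q+\delta^2b,& x&=(w-v)(1-g)+\delta q,\\
c&=g+a+\delta q+\delta^2b,& x&=1-v+\delta q .
\end{align*}
In both cases $j=c+x$ is strictly increasing in $q$ and $r$, and $x$ is nonincreasing in $r$. Property 2 is immediate, and so is property 3 for small $\delta$.

Moreover, $j\le1+\delta q_0+\delta^2r$ for $q\le q_0/2$, while $j\ge1+2\delta q_0$ for $q\ge q_0$. Almost surely, for large $n$, at least $nq_0/4$ relays have $q_i\le q_0/2$. One of them carries at most $4/q_0$. So \eqref{eq:kkt} gives $\mu<1+2\delta q_0$, and all relays with $q_i\ge q_0$ are idle. Since $c\ge g_0$, we have $C(q,r)\ge r-\Gamma$. Therefore $\liminf S/n\ge\bar r-q_0\Gamma$ almost surely.

Allocating in proportion to $h(q_i)$ shows that $\limsup S^*/n\le\int_0^1C(q,h(q))\,dq$ almost surely. As $\delta\to0$, this integral tends to the denominator of $\rho_0$. This proves property 1 for $\rho$. The claims for $\E\rho$ and $\bar\rho$ follow from Fatou's lemma and the bound $S^*/n\le C(1,\bar r)$.
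\end{proof}

\emph{Sharpness in Theorem~\ref{thm:large}:} Use $c^A$ with $g_0=\min\{r,1\}$, $q_0=1-\ell$ and $h(q)=\min\{\ell,1-q\}$. Then $\Gamma=1/2$ and $c^A(q,h(q))=\ell$. By \eqref{eq:ints}, the denominator of $\rho_0$ is
\[
\ell\bar r-\frac12\int_0^1\min\{1,q_0/q\}\,h(q)^2dq=\ell\bar r-\frac{q_0}{2}\big(\ell^2+\ell(1-\ell)\big)=\ell(\bar r-q_0/2).
\]
Hence $\rho_0=\kappa$.

\emph{Sharpness in Theorem~\ref{thm:spread}:} Use $c^A$ with $g_0=1/k$ on $[0,1]$, $q_0=e^{-1/K}$ and $h=1$. By \eqref{eq:K}, $q_0\Gamma=1-1/K$. The numerator of $\rho_0$ is $1/K$, and the denominator is $1-q_0\Gamma(1+1/K)=1/K^2$. So $\rho_0=K$. To obtain spread $k$, apply this with a slightly smaller value of $k$ and use the continuity of $K(k)$.

For standard networks and large $k$, put $z=\sqrt{2/k}$. Use $c^B$ with $q_0=e^{-z}$, $g_0=(1+z)/k$ on $[0,1]$ and $h=1$. Then $\sup c^B/\inf c^B=k$, and
\[
\rho_0\ge\frac{1-e^{-z}}{(1+z)/k+z^2/2}=(1+o(1))\sqrt{k/2}.
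\]
Applying this with $k-1$ in place of $k$ gives the last claim of the theorem.

\emph{The lower bound following Theorem~\ref{thm:mean}:} Use $c^B$ with $g_0=\min\{r,1\}$, $q_0=1/2$ and $h(q)=\min\{\ln2,-\ln q\}$. Then $\bar r=1/2$, $c^B(q,h(q))=\ln2$ and $\int_0^1h^2=1-\ln2$. The numerator of $\rho_0$ is $1/4$ and the denominator is $\ln2-1/2$. Hence $\rho_0=1/(4\ln2-2)>1.29$. \qed

\end{document}
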